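\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{microtype}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\title{Learned Sufficiency by Least Squares:\\ An Elementary Proof of Two-way Guidance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In simulation-based inference (SBI), a summary statistic is often trained together with the posterior sampler that uses it.
The two-way guidance theorem of \citet{zhai2026} shows that successful training makes the sampler accurate and the summary asymptotically sufficient, both in the 2-Wasserstein distance.
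Its proof relies on a measurable selection of optimal couplings and on conditional resampling in an enlarged probability space.
We prove the same theorem under the same assumptions, using nothing from optimal transport beyond the definition of the distance.
The summary posterior is the least-squares predictor of each full-posterior probability, so it predicts that probability at least as well as the sampler does.
Summing over a grid of cubes, with the prior as the dominating measure, completes the proof.
The argument also gives sufficiency when the sampler is accurate only in a weak sense.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Simulation-based inference (SBI) approximates a posterior $\pi(\cdot\mid X)$ using simulated pairs of a parameter $\theta$ and an observation $X$.
When $X$ is large, the sampler usually receives only a summary $f(X)$, and the two are trained together \citep{radev2020}.
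The summary is called \emph{posterior sufficient} when $\pi(\cdot\mid f(X))=\pi(\cdot\mid X)$ almost surely.
Training does not impose this property, so one would like to know when it emerges.

The main theorem of \citet[Theorem~2]{zhai2026}, named \emph{two-way guidance}, gives an answer in the 2-Wasserstein distance $W_2$.
It first bounds the posterior error $R_p$ by approximation, optimization, and estimation errors.
This step is the usual short comparison for empirical risk minimization \citep[Chapter~8]{devroye1996}, and we keep it.
The theorem then concludes that the insufficiency $R_f$ of the summary vanishes along with $R_p$.
The difficulty lies in this second step, which is the one we simplify.

For some discrepancies, the second step is immediate.
\citet[Property~3 and Theorems~1--3]{li2026} show that no sampler based on the summary improves on the summary posterior in expected Kullback--Leibler divergence or squared maximum mean discrepancy (MMD).
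The corresponding Kullback--Leibler identity is also recorded by \citet{bansal2026}.
This optimality fails for $W_2$; see Appendix~\ref{app:linear}.

\citet[Appendix~B.1]{zhai2026} therefore argue through transport plans.
They choose an optimal coupling of the true and fitted posteriors measurably in the observation, by \citet[Corollary~5.22]{villani2009}.
They then enlarge the probability space, resample the parameter given the summary and the coupled draw, identify the conditional law of the resampled parameter, and apply a conditional variance decomposition.
The outcome is $R_f\le2R_p$.
One could instead adapt their argument for $W_1$ \citep[Appendix~C.3]{zhai2026} to get $R_f\le4R_p$.
That route needs convexity of the transport cost under continuous mixtures, whose standard proofs again use measurable selection, or else Kantorovich duality.

We avoid these tools by treating one posterior probability at a time.
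Such a probability is a bounded real random variable, and its best predictor from the summary is its conditional expectation.
Returning to $W_2$ requires control of the tails, and the model supplies it: the full posterior and the summary posterior both average to the prior, whatever summary has been learned.

The paper contains three results.
\begin{itemize}
\item We prove the two-way guidance theorem at full strength from least-squares prediction, Jensen's inequality, and dominated convergence.
The proof uses no optimal coupling, measurable selection, duality, or auxiliary random variable.
It does not even use the triangle inequality for $W_2$.
\item The same proof gives $R_f\to0$ from accuracy in $W_1$, total variation, or Kullback--Leibler divergence, without a moment condition on the sampler.
\item The inequality $R_f\le2R_p$ is not part of the theorem, and our proof does not pass through it.
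Since it is useful for rates, Appendix~\ref{app:linear} derives it separately, also without measurable selection.
\end{itemize}

\section{Joint Summary and Posterior Learning}
\label{sec:setting}

We adopt the setting of \citet[Section~3]{zhai2026}.
The parameter $\theta\in\R^d$ has prior $\pi$, and the observation $X$ consists of $n$ Euclidean data points.
A summary $f$ and a map $G$ define the sampler
\[
\pi_{f,G}(\cdot\mid X)=\Law\{G(U,f(X))\mid X\},
\]
where $U$ is independent source noise.
Training on $N$ simulations returns a pair $(\widehat f,\widehat G)$.
We write $\E_N$ for the average over all training randomness, $\E_X$ for the average over a fresh prior predictive observation, and $\E=\E_N\E_X$.
For a real random variable $V$, put $\norm V_2=(\E V^2)^{1/2}$.

Three random probability measures appear below:
\[
\mu=\pi(\cdot\mid X),\qquad
\nu_N=\pi(\cdot\mid\widehat f(X)),\qquad
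\widehat\pi_N=\pi_{\widehat f,\widehat G}(\cdot\mid X).
\]
They are the full posterior, the summary posterior, and the fitted posterior, with the fitted pair treated as fixed in the conditioning.
The posterior error and the summary insufficiency are
\[
R_p=\E W_2^2(\widehat\pi_N,\mu),\qquad R_f=\E W_2^2(\mu,\nu_N).
\]
Here $W_2^2(P,Q)$ is the infimum of $\int\norm{u-v}^2\,\gamma(du,dv)$ over couplings $\gamma$ of $P$ and $Q$.
We retain the standing assumptions of \citet{zhai2026}: all maps, kernels, and integrands are measurable, and the integrated second moments are finite.
In particular, $\int\norm u^2\,\pi(du)<\infty$.
For every training realization and Borel set $A$, the tower property gives
\begin{equation}
\nu_N(A)=\E_X\{\mu(A)\mid\widehat f(X)\},\qquad
\E_X\nu_N(A)=\E_X\mu(A)=\pi(A).
\label{eq:tower}
\end{equation}

The candidate pairs are those with $f\in\mathcal F$ and $G\in\mathcal G_f$, and infima and suprema of objectives range over these pairs.
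Let $\mathcal L$ be the population objective, $\mathcal L_N$ its empirical version, and $\mathcal L_0\le\inf\mathcal L$ the full-data optimum.
The approximation, optimization, and estimation errors are
\[
\Delta_{\mathcal F}=\inf\mathcal L-\mathcal L_0,\qquad
\xi_N=\mathcal L_N(\widehat f,\widehat G)-\inf\mathcal L_N,\qquad
D_N=\sup|\mathcal L_N-\mathcal L|.
\]
The objective is \emph{calibrated} if every candidate pair satisfies
\begin{equation}
\E_XW_2^2\{\pi_{f,G}(\cdot\mid X),\pi(\cdot\mid X)\}
\le\Gamma\{\mathcal L(f,G)-\mathcal L_0\},
\label{eq:calibration}
\end{equation}
for one concave, nondecreasing $\Gamma$ on $[0,\infty)$ with $\Gamma(0+)=\Gamma(0)=0$.

\section{Posterior Prediction and Learned Sufficiency}
\label{sec:results}

We first compare the two true posteriors on a single cube, by which we mean a half-open cube $\prod_{j\le d}[a_j,b_j)$.
Let $\mathcal H$ be the class of Lipschitz functions $h:\R^d\to[0,1]$, and write $P(h)=\int h\,dP$.

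\begin{lemma}[Predicting a posterior probability]
\label{lem:prediction}
Suppose that
\begin{equation}
\norm{\mu(h)-\widehat\pi_N(h)}_2\longrightarrow0
\quad\text{for every }h\in\mathcal H.
\label{eq:weak}
\end{equation}
Then $\E|\mu(A)-\nu_N(A)|\to0$ for every cube $A$.
\end{lemma}

The reason is that $\widehat\pi_N(h)$, with $h$ close to $\mathbf 1_A$, is a good predictor of $\mu(A)$ from the summary, while $\nu_N(A)$ is the best one.
This is a scalar version of the MMD comparison of \citet{li2026}.
Approximating a test function in this way is routine in the study of convergence of $\sigma$-fields; see, for example, \citet[Section~2]{vidmar2016}.

\begin{lemma}[From cubes to Wasserstein distance]
\label{lem:cubes}
Let $\rho$ be a probability measure on $\R^d$ with finite second moment.
Let $P_N$ and $Q_N$ be random probability measures such that, for every cube $A$,
\[
\E P_N(A)=\E Q_N(A)=\rho(A),\qquad \E|P_N(A)-Q_N(A)|\longrightarrow0.
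\]
Then $\E W_2^2(P_N,Q_N)\to0$.
\end{lemma}

The common mean $\rho$ controls the tails uniformly in $N$.
The proof matches mass inside the cells of a grid.
This is the single-scale form of a standard device for empirical measures \citep{boissard2014,weed2019}, with the unmatched mass treated as in the weighted total variation bound \citep[Chapter~6]{villani2009}.
We write the argument out, so none of these results is assumed.

\begin{theorem}[Two-way guidance; {\citealp[Theorem~2]{zhai2026}}]
\label{thm:main}
Let the candidate classes be chosen before training and contain $(\widehat f,\widehat G)$.
Suppose that \eqref{eq:calibration} holds, and that the infima, suprema, and expectations involved are measurable and finite.
Then
\begin{equation}
R_p\le\Gamma\big(\Delta_{\mathcal F}+\E_N\xi_N+2\E_ND_N\big).
\label{eq:main}
\end{equation}
If $n$ and the classes are fixed, $\Delta_{\mathcal F}=0$, $\E_N\xi_N\to0$, and $\E_ND_N\to0$, then $R_p\to0$ and $R_f\to0$ as $N\to\infty$.
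\end{theorem}

The limit $R_p\to0$ implies \eqref{eq:weak}, and the two lemmas then give $R_f\to0$.
The complete proof occupies Appendices~\ref{app:prediction}--\ref{app:main}.
Since the sampler enters the sufficiency argument only through \eqref{eq:weak}, other notions of accuracy serve equally well.

\begin{corollary}[Sufficiency without $W_2$ calibration]
\label{cor:weak}
Suppose the prior has a finite second moment, and impose no moment condition on the sampler.
If any one of
\[
\E W_1(\mu,\widehat\pi_N),\qquad
\E\operatorname{TV}(\mu,\widehat\pi_N),\qquad
\E\operatorname{KL}(\mu\,\|\,\widehat\pi_N)
\]
tends to zero, then $R_f\to0$.
\end{corollary}

The first and third quantities are the expected excess losses of the ideal Bayesian GAN and of neural posterior estimation.
For these methods, \citet[Appendices~C.3 and~C.4]{zhai2026} assume bounded support or a uniform moment of order above two, in order to control $R_p$.
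Neither assumption is needed for sufficiency alone.
Note that the corollary does not follow from $R_f\le2R_p$.
For $d=1$, $\pi=\delta_0$, and $\widehat\pi_N=(1-N^{-2})\delta_0+N^{-2}\delta_N$, all three quantities tend to zero while $R_p=1$.

\section{Discussion}
\label{sec:discussion}

An accurate sampler shows that posterior probabilities can be predicted from the summary, and the summary posterior predicts them at least as well.
This observation accounts for the sufficiency conclusion in two-way guidance.
The Wasserstein distance enters only at the end, where the second moment of the prior makes a sum over cubes converge.
The argument gives the limit asserted by the theorem, but not a linear relation between the two risks.
That relation uses the quadratic form of the cost and is the subject of Appendix~\ref{app:linear}.

\appendix
\section{Proofs for Posterior Accuracy and Learned Sufficiency}
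\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:prediction}}
\label{app:prediction}

Let $h\in\mathcal H$.
With training fixed, $\widehat\pi_N(h)$ is a function of $\widehat f(X)$.
By \eqref{eq:tower}, $\nu_N(A)$ is the function of $\widehat f(X)$ closest to $\mu(A)$ in mean square.
Averaging this comparison over training gives the first inequality in
\[
\norm{\mu(A)-\nu_N(A)}_2
\le\norm{\mu(A)-\widehat\pi_N(h)}_2
\le\norm{\mathbf 1_A-h}_{L^2(\pi)}+\norm{\mu(h)-\widehat\pi_N(h)}_2.
\]
The second follows by inserting $\mu(h)$ and applying Jensen's inequality to $\mu(\mathbf 1_A-h)$.
The last term tends to zero by \eqref{eq:weak}.
The term before it does not depend on $N$ and can be made arbitrarily small, because $\mathbf 1_A$ is a pointwise limit of functions in $\mathcal H$.
For instance, take products of the trapezoids that rise from $0$ to $1$ on $[a_j-1/m,a_j]$ and fall back on $[b_j-1/m,b_j]$, and let $m\to\infty$.
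Thus $\mu(A)-\nu_N(A)\to0$ in $L^2$, and hence in $L^1$.
\qed

\subsection{Proof of Lemma~\ref{lem:cubes}}
\label{app:cubes}

Partition $\R^d$ into cubes $A_1,A_2,\ldots$ of diameter $\varepsilon$, and put $r_k=\sup_{u\in A_k}\norm u$.
Any two probability measures $P$ and $Q$ satisfy
\begin{equation}
W_2^2(P,Q)\le\varepsilon^2+2\sum_kr_k^2\,|P(A_k)-Q(A_k)|.
\label{eq:grid}
\end{equation}
Indeed, whenever $m_k=\min\{P(A_k),Q(A_k)\}$ is positive, couple this much mass inside $A_k$ by $m_k\,P(\cdot\mid A_k)\otimes Q(\cdot\mid A_k)$.
The total cost is at most $\varepsilon^2$.
The remainders of $P$ and $Q$ have equal total mass, and together they put mass $|P(A_k)-Q(A_k)|$ on $A_k$.
Couple them in any way and use $\norm{u-v}^2\le2\norm u^2+2\norm v^2$ to obtain \eqref{eq:grid}.

Apply \eqref{eq:grid} to $(P_N,Q_N)$ and take expectations.
Each term $r_k^2\,\E|P_N(A_k)-Q_N(A_k)|$ tends to zero and is at most $2r_k^2\rho(A_k)$, where
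\[
\sum_kr_k^2\rho(A_k)\le\int(\norm u+\varepsilon)^2\,\rho(du)<\infty.
\]
Dominated convergence gives $\limsup_N\E W_2^2(P_N,Q_N)\le\varepsilon^2$, and $\varepsilon>0$ is arbitrary.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

By the definitions of the three errors,
\[
\mathcal L(\widehat f,\widehat G)
\le\inf\mathcal L_N+\xi_N+D_N
\le\mathcal L_0+\Delta_{\mathcal F}+\xi_N+2D_N.
\]
Calibration and monotonicity of $\Gamma$ give $R_p\le\E_N\Gamma(\Delta_{\mathcal F}+\xi_N+2D_N)$, and Jensen's inequality yields \eqref{eq:main}.
Under the limiting assumptions, $R_p\to0$ because $\Gamma(0+)=\Gamma(0)=0$.

For $h\in\mathcal H$ and any coupling $\gamma$ of $P$ and $Q$, we have $|P(h)-Q(h)|^2\le\Lip(h)^2\int\norm{u-v}^2\,d\gamma$.
Taking the infimum over $\gamma$ and then averaging gives
\[
\norm{\mu(h)-\widehat\pi_N(h)}_2^2\le\Lip(h)^2R_p\longrightarrow0,
\]
which is \eqref{eq:weak}.
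By Lemma~\ref{lem:prediction} and \eqref{eq:tower}, Lemma~\ref{lem:cubes} applies with $(P_N,Q_N,\rho)=(\mu,\nu_N,\pi)$.
Hence $R_f\to0$.
\qed

\subsection{Proof of Corollary~\ref{cor:weak}}

For $h\in\mathcal H$, the difference $|P(h)-Q(h)|$ is bounded by each of $1$, $\Lip(h)W_1(P,Q)$, and $\operatorname{TV}(P,Q)=\sup_B|P(B)-Q(B)|$.
With Pinsker's inequality $\operatorname{TV}^2\le\operatorname{KL}/2$, this gives
\[
|P(h)-Q(h)|^2\le\min\big\{\Lip(h)W_1(P,Q),\ \operatorname{TV}(P,Q),\ \tfrac12\operatorname{KL}(P\,\|\,Q)\big\}.
\]
Each hypothesis therefore implies \eqref{eq:weak}.
Lemmas~\ref{lem:prediction} and~\ref{lem:cubes} use no moment of $\widehat\pi_N$, so they give $R_f\to0$ as before.
\qed

\section{The Linear Bound without Measurable Selection}
\label{app:linear}

This appendix is not used above.
It recovers the inequality through which \citet[Lemma~1 and Corollary~3]{zhai2026} transfer rates from $R_p$ to $R_f$.
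The factor two comes from the same variance identity as in their proof.
That identity also underlies the cost of posterior sampling in \citet{blau2018} and the nonnegative curvature of Wasserstein space \citep{sturm2006}.
We apply it to finitely many measures at a time, so no coupling has to depend measurably on the observation.

\begin{proposition}[Linear control of insufficiency]
\label{prop:linear}
Under the standing assumptions of Section~\ref{sec:setting}, $R_f\le2R_p$.
\end{proposition}

The constant is sharp.
Take $X=\theta$, a constant summary, and a sampler that always returns the prior mean.
Then $R_p$ is the total prior variance and $R_f$ is twice that variance.
In particular, a sampler can be closer to the full posterior in $W_2$ than the summary posterior is.

\begin{proof}
Fix the training realization and condition on $\widehat f(X)$.
Then $Q=\widehat\pi_N$ and $\nu=\nu_N$ are fixed measures, almost surely with finite second moments, and $\mu$ is a random measure with mean $\nu$.
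Writing $\E$ for the conditional expectation, it suffices to show $\E W_2^2(\mu,\nu)\le2\E W_2^2(\mu,Q)$.

First let $\mu_1,\ldots,\mu_m$ be fixed measures with finite second moments and average $\bar\mu_m$, and let $\eta>0$.
For each $i$, take a coupling of $Q$ and $\mu_i$ with cost at most $W_2^2(\mu_i,Q)+\eta$.
Draw $Y\sim Q$, and then draw $Z_i$ from the conditional law given $Y$ under the $i$th coupling.
Write $\E'$ for the average over these draws.
If $J$ is an independent uniform index, then $(Z_i,Z_J)$ couples $\mu_i$ and $\bar\mu_m$.
With $\bar Z=m^{-1}\sum_iZ_i$, it follows that
\[
\sum_iW_2^2(\mu_i,\bar\mu_m)
\le\frac1m\sum_{i,j}\E'\norm{Z_i-Z_j}^2
=2\sum_i\E'\norm{Z_i-\bar Z}^2
\le2\sum_i\E'\norm{Z_i-Y}^2.
\]
Letting $\eta\downarrow0$ gives $\sum_iW_2^2(\mu_i,\bar\mu_m)\le2\sum_iW_2^2(\mu_i,Q)$, an inequality in which no coupling appears.

Now let the $\mu_i$ be independent copies of $\mu$.
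By symmetry, $\E W_2^2(\mu_1,\bar\mu_m)\le2\E W_2^2(\mu,Q)$.
For every cube $A$, the variable $\bar\mu_m(A)$ has mean $\nu(A)$ and variance at most $1/m$.
Lemma~\ref{lem:cubes} with $\rho=\nu$ therefore gives $\E W_2^2(\bar\mu_m,\nu)\to0$.
The triangle inequalities for $W_2$ and $L^2$ yield
\[
\{\E W_2^2(\mu,\nu)\}^{1/2}
\le\{2\E W_2^2(\mu,Q)\}^{1/2}+\{\E W_2^2(\bar\mu_m,\nu)\}^{1/2}.
\]
Let $m\to\infty$, square, and average over the summary and the training.
\end{proof}

\end{document}
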